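# Optimal Predictive Learning on Hidden Tree-Structured Ising Models over Arbitrary Memoryless Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy samples are needed to learn all $k$-variable marginals of a tree-structured Ising model to total variation $\eta$. Suppose the model has $p$ vertices and interactions of size at most $\beta$, and each bit is flipped with probability $q$. We show that the minimax sample complexity is, up to absolute constants,

$$\frac{k\log p}{(1-2q)^4\eta^2}\Big(1+q\min\{k,e^{2\beta}\}\Big),\qquad 2\le k\le p .$$

This closes the gap between the bounds of Nikolakakis, Kalogerias and Sarwate for $k=2$ and covers every order up to the full joint distribution. It also locates the transition from linear to quadratic dependence on $k$. The result is an instance of a theorem for all memoryless channels with binary input. In that theorem a single explicit function of the channel gives the optimal rate whenever $k\le p^{0.99}$. For erasures, the rate can be cubic in the inverse observation probability, although pairwise marginals determine the model. One polynomial-time estimator attains all the upper bounds. It returns a tree-structured Ising model and is told neither $k$ nor $\beta$.

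## 1. Introduction

A graphical model is often learned in order to predict some variables from a few others. For this purpose its small marginals must be accurate, while its graph need not be correct. We study this task when the training data are corrupted.

The *hidden layer* $\mathbf X\in\{-1,+1\}^p$ follows an Ising model $P$ with no external field on an unknown tree $\mathrm T$. The *observed layer* $\mathbf Y$ is obtained by passing each coordinate independently through a known channel. From $n$ independent copies of $\mathbf Y$, we seek a tree model $\hat P$ with small *small-set total variation*

$$\mathcal L^{(k)}(P,\hat P)=\max_{|S|=k}d_{\rm TV}(P_S,\hat P_S).$$

Nikolakakis, Kalogerias and Sarwate (2021) studied this problem for the binary symmetric channel (BSC) with crossover probability $q$. For $q>0$, the short form of their main theorem gives $\mathcal L^{(2)}\le\eta$ with probability $1-\delta$ once

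$$n\ge C\max\Big\{\frac1{\eta^2(1-2q)^4},\ \frac{e^{4\beta}}{(1-2q)^4},\ \frac{e^{4\beta}}{\eta^2}\Big\}\log\frac p\delta. \tag{1}$$

Their necessary number of samples is of order $\eta^{-2}[1-(4q(1-q))^p]^{-1}\log p$, in which the effect of noise disappears as $p$ grows. They leave both a tighter converse and the erasure channel to future work. We address both.

### 1.1 Applications and Motivating Examples

**1)** *Randomized response.* Survey answers are flipped on purpose to protect privacy. Our bounds give the cost of this protection for queries involving $k$ attributes.

**2)** *Missing data.* In a table of ratings, each entry may be present only with a small probability. This is an erasure channel.

**3)** *One-sided or soft measurements.* A test may have unequal error rates, or may report a real-valued score. The channel is then asymmetric or has a continuous output.

### 1.2 Learning Tree Models and Related Work

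**Noiseless samples.** Bresler and Karzand (2020) introduced the learning problem under $\mathcal L^{(k)}$ and analyzed the algorithm of Chow and Liu (1968). They also proved $\mathcal L^{(k)}\le k2^k\mathcal L^{(2)}$ for tree models. Choo et al. (2023) proved a polynomial inequality of this kind for marginals on $k$ leaves. Its factor is $O(Dk^5)$, where $D$ is the smaller diameter of the two trees. For $k=p$, the Chow–Liu algorithm attains the optimal order $p\log p$ (Daskalakis and Pan, 2021; see also Bhattacharyya et al., 2021).

**Inaccurate correlations.** The closest algorithmic work is Chow-Liu++, by Boix-Adserà, Bresler and Koehler (2021). Given correlations with entrywise error $\epsilon$, it returns a tree model with $\mathcal L^{(2)}=O(\epsilon)$, for any $\beta$. Applied to rescaled noisy correlations, it already removes the last two terms of (1). Our upper bound at $k=2$ is therefore not new.

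**Noisy samples.** Most other work concerns structure recovery. Nikolakakis et al. (2019) and Tandon et al. (2020) study noisy trees, and Katiyar et al. (2020) allow unknown, unequal flip rates. Hamilton et al. (2017) and Goel et al. (2019) treat erasures on more general graphs.

### 1.3 Statement of Contributions

- We prove a sufficient number of samples for every channel, order $k$ and interaction bound $\beta$. A single efficient estimator attains it (Theorem 3.1).
- We prove a necessary number of samples for every estimator (Theorem 3.2). It matches the upper bound up to an absolute constant for every channel when $k\le p^{0.99}$, and for the BSC when $k\le p$.
- We identify the function of the channel that governs the problem. It measures how hard it is to decide which of two highly correlated vertices is adjacent to a third.

### 1.4 Notation

We write $\mu_{ij}=\mathbb E[X_iX_j]$, and $[u,v]$ for the path of $\mathrm T$ from $u$ to $v$. In a rooted tree, each vertex counts as its own ancestor, and $u\wedge v$ is the lowest common ancestor of $u$ and $v$. The letters $C,C'$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

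### 1.5 Summary of the Results

Let $n^*$ be the least $n$ for which some estimator achieves $\mathcal L^{(k)}\le\eta$ with probability at least $3/4$, on every tree model with interactions of size at most $\beta$. In this subsection, $p\ge400$, $\beta\in[1,\infty]$ and $0<\eta\le10^{-5}$.

**Theorem 1.1 (Sample complexity under bit flips).** *For all $q\in[0,1/2)$ and $2\le k\le p$,*

$$n^*\asymp\frac{k\log p}{(1-2q)^4\eta^2}\Big(1+q\min\{k,e^{2\beta}\}\Big).$$

**Theorem 1.2 (Sample complexity under erasures).** *Suppose each coordinate is revealed with probability $\kappa\in(0,1]$ and is otherwise erased. For $2\le k\le p^{0.99}$,*

$$n^*\asymp\frac{k\log p}{\kappa^2\eta^2}\,\min\Big\{k,\ e^{2\beta},\ \frac1\kappa\Big\}.$$

Table 1 compares the bounds for the BSC with $q>0$. We put $c_q=1-2q$ and omit constants and a common factor $\log p$.

| Bound | Earlier work | This paper |
|---|---|---|
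| Sufficient, $k=2$ | (1); $c_q^{-4}\eta^{-2}$ by Chow-Liu++ | $c_q^{-4}\eta^{-2}$ |
| Necessary, $k=2$ | $[1-(4q(1-q))^p]^{-1}\eta^{-2}$ | $c_q^{-4}\eta^{-2}$ |
| Sufficient, all $k$ | $f(k)^2c_q^{-4}\eta^{-2}$ | $k(1+q\min\{k,e^{2\beta}\})c_q^{-4}\eta^{-2}$ |
| Necessary, all $k$ | the $k=2$ and noiseless bounds | $k(1+q\min\{k,e^{2\beta}\})c_q^{-4}\eta^{-2}$ |

*Table 1. Here $f(k)$ is the factor in an inequality $\mathcal L^{(k)}\le f(k)\mathcal L^{(2)}$; see Section 1.2.*

## 2. Preliminaries and Problem Statement

### 2.1 Ising Models on Trees

The Ising model on a tree or forest $([p],\mathcal E)$ with edge correlations $\mu_e\in[-1,1]$ is

$$P(\mathbf x)=2^{-p}\prod_{(i,j)\in\mathcal E}(1+\mu_{ij}x_ix_j).$$

A forest model becomes a tree model on adding edges of correlation zero. For $\beta\in(0,\infty]$, let $\mathcal P(\beta)$ be the class of tree models with $|\mu_e|\le\tanh\beta$ on all edges. We impose no minimum edge strength. The bound (1) does not depend on one either.

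### 2.2 Hidden Models with a General Channel

A channel is a pair of distinct output laws $W_+,W_-$ on an arbitrary space. We replace the output by the sufficient statistic

$$y=\frac{d(W_+-W_-)}{d(W_++W_-)}\in[-1,1].$$

Let $\lambda$ be the law of $y$ under a uniform input. Given $X_i=x$, the observation $Y_i$ then has law $(1+xy)\lambda(dy)$. We write $\mathbb E_\lambda$ for expectation over independent $y_1,y_2,\dots$ with law $\lambda$. We have $\mathbb E_\lambda y_1=0$, and we set $\kappa=\mathbb E_\lambda y_1^2\in(0,1]$.

For $s=\pm1$ and $t\in(0,1]$, define

$$F_s(t)=\frac12\,\mathbb E_\lambda\frac{(y_1-sy_2)^2}{1+s(1-t)y_1y_2},\qquad \Psi(t)=\kappa\,t\min_{s=\pm1}F_s(t). \tag{2}$$

The function $\Psi$ is positive. It is nondecreasing, because $t/(1+(1-t)u)$ is nondecreasing in $t$ for each $u\in[-1,1]$.

For the BSC, $y=\pm c_q$. For the erasure channel, $y\in\{0,\pm1\}$ and $\kappa$ is the probability of observation. Substituting in (2) gives

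$$\Psi_{\rm BSC}(t)=\frac{t\,c_q^4}{1-(1-t)c_q^2}\asymp\frac{c_q^4}{1+q/t},\qquad \Psi_{\rm erasure}(t)=\kappa^2\big(\kappa+t(1-\kappa)\big)\asymp\kappa^2\max\{\kappa,t\}. \tag{3}$$

## 3. Main Results

### 3.1 Predictive Learning from Noisy Observations

The parameters $k$ and $\beta$ select the point at which $\Psi$ is evaluated:

$$t_{k,\beta}=\max\{1/k,\ 1-\tanh\beta\},\qquad 1/t_{k,\beta}\asymp\min\{k,e^{2\beta}\}.$$

**Theorem 3.1 (Sufficient number of samples).** *Fix any channel, $\delta\in(0,1)$ and $P\in\mathcal P(\beta)$. Let $\hat P$ be the tree-structured Ising model returned by Algorithms 1 and 2 below. With probability at least $1-\delta$, simultaneously for all $2\le k\le p$,*

$$\mathcal L^{(k)}(P,\hat P)\le C\sqrt{\frac{k\log(p/\delta)}{n\,\Psi(t_{k,\beta})}}.$$

**Theorem 3.2 (Necessary number of samples).** *Fix any channel, $p\ge400$, $2\le k\le p$, $\beta\in[1,\infty]$ and $0<\eta\le10^{-5}$. Suppose an estimator, whose output may be any distribution, achieves $\mathcal L^{(k)}\le\eta$ with probability at least $3/4$ for every $P\in\mathcal P(\beta)$. Then*

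$$n\ge C'\,\frac{k\log(ep/k)}{\eta^2\,\Psi(t_{k,\beta})}.$$

*For the BSC, the same holds with $\log p$ in place of $\log(ep/k)$.*

The constants do not depend on the channel. Theorems 1.1 and 1.2 follow from these two statements and (3).

### 3.2 Estimating the Correlations

We estimate differences of correlations at each scale in $\mathcal D=\{2^{-j}: j\in\mathbb Z,\ 0\le j\le\log_2p\}$. Put

$$\Lambda=\log\frac{4p^4}{\delta},\qquad b_\tau=\sqrt{\frac{192\Lambda}{n\tau\Psi(\tau)}},\qquad J_s(\tau)=\mathbb E_\lambda\frac{y_1^2y_2^2}{1+s(1-\tau)y_1y_2}.$$

Call $\tau\in\mathcal D$ *admissible* if $b_\tau\le1/2$. For distinct $i,j,l$, define

$$Z^{s,\tau}_{ijl}=\frac{(Y_i-sY_j)Y_l}{\kappa F_s(\tau)\,\big(1+s(1-\tau)Y_iY_j\big)},\qquad Z^{s,\tau}_{ijj}=\frac{Y_iY_j}{J_s(\tau)\,\big(1+s(1-\tau)Y_iY_j\big)}-s\tau .$$

A bar denotes the average over the $n$ samples.

**Algorithm 1 (Correlations).** Find a symmetric $\tilde\mu\in[-1,1]^{p\times p}$ with unit diagonal such that

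$$\big|\tilde\mu_{il}-s\tilde\mu_{jl}-\bar Z^{s,\tau}_{ijl}\big|\le b_\tau\,(\tau+1-s\tilde\mu_{ij}) \tag{4}$$

for all admissible $\tau$, both signs $s$, and all $i,j,l$ with $j\ne i$ and $l\ne i$.

The accuracy of $\tilde\mu$ will be described by the known function

$$\omega(x)=4\min_{\tau\text{ admissible}}b_\tau(\tau+x)\quad(x\ge0),\qquad \epsilon=\omega(1).$$

This function is increasing and concave, with $\omega(0)>0$. Hence it is subadditive, and $\omega(x)/x$ is strictly decreasing. When $\epsilon\le10^{-3}$, let $r$ be the unique solution of $r=10\,\omega(r)$. Then

$$r\le10\epsilon,\qquad\text{and}\qquad \omega(x)\le x/10\iff x\ge r. \tag{5}$$

### 3.3 Estimating the Distribution

**Algorithm 2 (Tree model).** Put $\tilde\rho_{ij}=|\tilde\mu_{ij}|$.

1. Compute a maximum spanning tree $\mathrm T^{\rm CL}$ for the weights $\tilde\rho$. Its components after deleting the edges of weight below $6\epsilon$ are the *islands*. Its components after deleting the edges of weight below $1/2$ are the *blocks*. Its edges with weight in $[6\epsilon,1/2)$ are the *links*.
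2. On each block $A$, form a graph $G_A$. Every pair with $\tilde\rho_{uv}\ge1-2r$ is called *short* and is an edge of length $1$. Every other edge of $\mathrm T^{\rm CL}$ inside $A$ is an edge of length $10$. Let $D$ be the shortest-path metric, fix a root $o\in A$, and put $h(v)=D(o,v)$.
3. Build a rooted tree $\hat{\mathrm T}_A$ recursively, starting from the set $A$. The root of the current set is a vertex with least $h$. Delete it, recurse on the components that $G_A$ induces on the rest, and make their roots its children.
4. Let $\hat{\mathrm T}$ consist of the trees $\hat{\mathrm T}_A$ and the links. Find edge lengths $z_e\ge0$ such that, for all $u,v$ in a common island,
$$\Big|\exp\Big(-\sum_{e\in{\rm path}_{\hat{\mathrm T}}(u,v)}z_e\Big)-\tilde\rho_{uv}\Big|\le4000\,\omega(1-\tilde\rho_{uv}+r). \tag{6}$$
5. Return the Ising model $\hat P$ on $\hat{\mathrm T}$ with $|\hat\mu_e|=e^{-z_e}$. The sign on an edge $(u,v)$ is the product of the signs of $\tilde\mu$ along the path of $\mathrm T^{\rm CL}$ from $u$ to $v$.

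Return the uniform distribution if no scale is admissible, if $\epsilon>10^{-3}$, or if (4) or (6) is infeasible.

The constraints (4) are linear, and each constraint in (6) confines a path sum to an interval. Given $\kappa$ and the values of $F_s,J_s$ on $\mathcal D$, the estimator thus consists of two linear programs of polynomial size and elementary graph operations.

## 4. Discussion

### 4.1 The Effect of Noise and Comparison with Prior Results

Take the BSC with small $q$. The sample complexity is linear in $k$ up to $k\asymp1/q$. If $e^{2\beta}>1/q$, it is then quadratic up to $k\asymp e^{2\beta}$, and linear again afterwards. For fixed $q>0$ and unrestricted interactions, learning the whole distribution takes $\Theta(p^2\log p/\eta^2)$ samples, against $\Theta(p\log p/\eta^2)$ without noise.

These rates cannot be obtained by first bounding $\mathcal L^{(2)}$ and then applying an inequality $\mathcal L^{(k)}\le f(k)\mathcal L^{(2)}$ valid for all tree models. To see this, compare $\lfloor k/2\rfloor$ disjoint edges of correlation $1$ with the same edges at correlation $1-x$, and let $x\to0$. This shows $f(k)\ge\lfloor k/2\rfloor$, so that route always costs order $k^2$.

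The rate has the following interpretation. Let $i,j$ have correlation $1-t$, and attach a third vertex to one of them. The choice matters only when $X_i\ne X_j$, which has probability $t/2$. Noise hides these rare disagreements, and $\Psi(t)$ measures the fraction of information about the choice that survives. Under erasures with $t\ll\kappa$, most of this information comes from samples in which all three vertices are seen. This explains the factor $\kappa^{-3}$ in Theorem 1.2.

### 4.2 Theorem 3.1: A Sketch of the Proof

Algorithm 1 makes nearly the same error on $\mu_{il}$ and $\mu_{jl}$ when $i$ and $j$ are highly correlated (Appendix B). The rest of the proof is deterministic.

The blocks are subtrees of $\mathrm T$, and the links join the correct blocks, though possibly at wrong endpoints. Inside a block, $\hat{\mathrm T}$ reproduces every lowest common ancestor up to distance $O(r)$, regardless of the size or depth of the block (Appendix C). This makes (6) feasible. It also makes $P$ nearly Markov on the subtrees of $\hat{\mathrm T}$ spanned by few vertices (Appendix D).

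A $k$-variable marginal then involves $O(k)$ local errors. Each is either added in squares or added directly, and $t_{k,\beta}$ is the scale separating the two kinds (Appendix E).

Several ingredients come from earlier work.

- The division into blocks, and the geometric damping of errors across weak edges, are ideas of Boix-Adserà et al. (2021). We reprove them with the scale-dependent error $\omega$.
- Steps 2 and 3 adapt the approximation of graphs by trees through distances from a root (Chepoi and Dragan, 2000; Kerr, 2023). They use the bottleneck property of Manning (2005) and elimination trees (Liu, 1990).
- Encoding a tree metric by depths from a root is classical; see Agarwala et al. (1999). Choo et al. (2023) fit correlations on a known tree by linear programming.

## 5. Conclusion

We obtained the minimax sample complexity of predictive learning through the BSC, jointly in $p,k,q,\beta$ and $\eta$. We did the same for every memoryless channel when $k\le p^{0.99}$. For general channels and larger $k$, our bounds differ by the factor $\log p/\log(ep/k)$. We do not claim optimal dependence on very small $\delta$, and the constants are not optimized.

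Some knowledge of the channel is unavoidable over $\mathcal P(\beta)$. For a model with one nonzero edge $e$, the output of the BSC depends only on $(1-2q)^2\mu_e$.

## Appendix A. Preliminaries

We use three standard facts; see, for example, Appendix A of Nikolakakis et al. (2021) for the independence of edge products.

**(F1)** A law is an Ising model on a given tree exactly when it is invariant under $\mathbf x\mapsto-\mathbf x$ and the edge products $X_iX_j$ are independent. Correlations multiply along paths, and odd moments vanish.

**(F2)** In a rooted tree, the closure $\bar S=\{u\wedge v:u,v\in S\}$ of a nonempty set is closed under $\wedge$ and has fewer than $2|S|$ elements. For a closed set $U$, let $\mathrm T_U$ join each vertex to its nearest proper ancestor in $U$. The corresponding paths are edge-disjoint, so $P_U$ is an Ising model on $\mathrm T_U$.

**(F3)** If all correlations are nonnegative, then $\mu_{uw}\ge\mu_{uv}\mu_{vw}$. Hence $d_{uv}=1-\mu_{uv}$ satisfies the triangle inequality. It does not increase on passing to a subpath.

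**Lemma A.1.** *Let $Q,Q'$ be Ising models on the same forest, with edge correlations $m_e,m'_e$. Suppose that $|m'_e-m_e|\le a_e\sqrt{1-|m_e|}+c_e$, where $a_e,c_e\ge0$. Then*

$$d_{\rm TV}(Q,Q')\le\Big(\sum_ea_e^2\Big)^{1/2}+\frac12\sum_ec_e.$$

*Proof.* Choose $m''_e$ between $m_e$ and $m'_e$ with $|m''_e-m_e|\le a_e\sqrt{1-|m_e|}$ and $|m''_e-m'_e|\le c_e$. Let $Q''$ be the resulting model.

The $\chi^2$-divergence between signs with means $m''_e$ and $m_e$ is $(m''_e-m_e)^2/(1-m_e^2)\le a_e^2$. When $|m_e|=1$ the two signs have the same law. By independence, $D_{\rm KL}(Q''\|Q)\le\sum_e a_e^2$, and Pinsker's inequality bounds $d_{\rm TV}(Q,Q'')$. Coupling the edge products gives $d_{\rm TV}(Q'',Q')\le\frac12\sum_e c_e$. ∎

## Appendix B. Bounding the Error of the Correlation Estimates

**Lemma B.1.** *Suppose some scale is admissible. With probability at least $1-\delta$, the system (4) is feasible, and for every solution the error $\Delta=\tilde\mu-\mu$ satisfies*

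$$|\Delta_{il}-s\Delta_{jl}|\le\omega(1-s\mu_{ij})\qquad\text{for all } i\ne j,\text{ all } l,\text{ and } s=\pm1. \tag{7}$$

*Proof.* Fix $i\ne j$, a sign $s$ and an admissible $\tau$. We suppress the argument $\tau$ of $F_s,J_s,\Psi$. Put

$$x=1-s\mu_{ij}\in[0,2],\qquad N=1+s(1-\tau)y_iy_j\ge\tau.$$

For distinct indices, the density of $(Y_i,Y_j,Y_l)$ with respect to $\lambda^{\otimes3}$ is

$$1+\mu_{ij}y_iy_j+\mu_{il}y_iy_l+\mu_{jl}y_jy_l. \tag{8}$$

*Means.* Let $g=(y_i-sy_j)/N$. Exchanging $y_i$ and $y_j$ multiplies $g$ by $-s$, so $\mathbb E_\lambda[gy_j]=-s\,\mathbb E_\lambda[gy_i]$. Since $\mathbb E_\lambda[g(y_i-sy_j)]=2F_s$, we get $\mathbb E_\lambda[gy_i]=F_s$. By (8),

$$\mathbb EZ^{s,\tau}_{ijl}=\mu_{il}-s\mu_{jl}.$$

For the pair statistic, write $1+\mu_{ij}y_iy_j=N+(\mu_{ij}-s(1-\tau))y_iy_j$. This gives $\mathbb EZ^{s,\tau}_{ijj}=\mu_{ij}-s$, which is the same formula with $l=j$.

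*Variances and ranges.* Checking the endpoints $sy_iy_j=\pm1$ shows that

$$1+\mu_{ij}y_iy_j\le(2+x/\tau)N.$$

Also $\mathbb E[Y_l^2\mid\mathbf X]\le2\kappa$, and the observations are independent given $\mathbf X$. The triple statistic therefore has second moment at most $4(2+x/\tau)/(\kappa F_s)\le8(\tau+x)/\Psi$. Its absolute value is at most $2/\Psi$.

If $sy_iy_j\ge-1/2$, then $N\ge1/2$. Otherwise $(y_i-sy_j)^2\le4\le16y_i^2y_j^2$. Thus $2F_s\le4\kappa+16J_s$. Since $J_s\ge\kappa^2/2$, it follows that $\kappa F_s\le12J_s$. So the pair statistic has variance at most $(2+x/\tau)/J_s\le24(\tau+x)/\Psi$, and $|Z^{s,\tau}_{ijj}+s\tau|\le12/\Psi$.

In both cases, $\operatorname{Var}Z\le24(\tau+x)/\Psi$ and $|Z-\mathbb EZ|\le24/\Psi$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,

$$|\bar Z-\mathbb EZ|\le\sqrt{\frac{48(\tau+x)\Lambda}{n\Psi}}+\frac{16\Lambda}{n\Psi}=\frac{b_\tau}2\sqrt{\tau(\tau+x)}+\frac{b_\tau^2\tau}{12}\le b_\tau(\tau+x).$$

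There are at most $2p^4$ statistics. Hence $\mu$ itself satisfies (4) with probability at least $1-\delta$.

*Accuracy.* On this event, subtracting the constraints for $\mu$ and $\tilde\mu$ gives

$$|\Delta_{il}-s\Delta_{jl}|\le2b_\tau(\tau+x)+b_\tau|\Delta_{ij}|\qquad(l\ne i).$$

Taking $l=j$ and using $b_\tau\le1/2$ yields $|\Delta_{ij}|\le4b_\tau(\tau+x)$. This also covers $l=i$. Substituting back gives the same bound for every $l$. Minimizing over $\tau$ proves (7). ∎

## Appendix C. Recovering the Approximate Structure

In Appendices C and D we assume (7) and $\epsilon\le10^{-3}$.

Changing the signs of coordinates, in both $\mu$ and $\tilde\mu$, preserves (7) and commutes with Algorithm 2. We may therefore assume that all $\mu_{ij}\ge0$. Put $d_{ij}=1-\mu_{ij}$. Taking $l=j$ in (7) gives

$$|\tilde\rho_{ij}-\mu_{ij}|\le|\Delta_{ij}|\le\omega(d_{ij})\le\epsilon. \tag{9}$$

In particular, $\tilde\mu_{ij}>0$ whenever $\tilde\rho_{ij}>\epsilon$. All signs in Step 5 are thus positive.

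We use two properties of maximum spanning trees. First, an edge of $\mathrm T^{\rm CL}$ has maximum weight among the pairs crossing the cut that it defines. Second, deleting its edges of weight below $\zeta$ leaves the components of the graph $\{(i,j):\tilde\rho_{ij}\ge\zeta\}$.

**Lemma C.1.** *Let $i',i,j,j'$ occur in this order on a path of $\mathrm T$, allowing $i'=i$ and $j'=j$. If $\tilde\rho_{i'j'}\ge\tilde\rho_{ij}$ and $\tilde\rho_{i'j'}>\epsilon$, then*

$$\mu_{ij}d_{ii'}\le2\omega(d_{ii'}),\qquad\mu_{ij}d_{jj'}\le2\omega(d_{jj'}). \tag{10}$$

*Proof.* Let $x=1-\mu_{i'i}\mu_{jj'}\ge\max\{d_{ii'},d_{jj'}\}$. Since $\tilde\mu_{i'j'}\ge\tilde\mu_{ij}$, condition (7) gives

$$\mu_{ij}x=\mu_{ij}-\mu_{i'j'}\le(\Delta_{i'j'}-\Delta_{ij'})+(\Delta_{ij'}-\Delta_{ij})\le2\omega(x).$$

The inequality persists for smaller $x$, because $\omega(x)/x$ is decreasing. ∎

A *bridge* is an edge of $\mathrm T$ joining two blocks of the same island. By (9), vertices in different blocks have correlation at most $0.51$. Vertices in different islands have correlation at most $7\epsilon$.

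**Lemma C.2.** *Blocks and islands are subtrees of $\mathrm T$. The links and the bridges join the same pairs of blocks. Let a link $(i',j')$ and a bridge $(i,j)$ have $i,i'$ in one block and $j,j'$ in another. Then $\mu_{ij}\ge5\epsilon$ and (10) holds.*

*Proof.* Let $\zeta\in\{6\epsilon,1/2\}$ and $\tilde\rho_{uv}\ge\zeta$. If two edges of $[u,v]$ had weight below $\zeta$, we would get $\tilde\rho_{uv}\le(\zeta+\epsilon)^2+\epsilon<\zeta$. So every vertex of $[u,v]$ is joined to $u$ or $v$ by edges of weight at least $\zeta$. This proves the first assertion.

Let $(i',j')$ be a link. Some edge $e=(i,j)$ of $[i',j']$ crosses its cut in $\mathrm T^{\rm CL}$, so $\tilde\rho_e\le\tilde\rho_{i'j'}$. Each block lies on one side of this cut, so $e$ is a bridge. Moreover, $\mu_e\ge\mu_{i'j'}\ge5\epsilon$. A second bridge on the path would give

$$\tilde\rho_{i'j'}\le0.51\mu_e+\epsilon<\mu_e-\epsilon\le\tilde\rho_e,$$

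a contradiction. Hence $e$ joins the same blocks as the link, and Lemma C.1 applies. Both the links and the bridges form spanning trees on the blocks of an island, so the correspondence is a bijection. ∎

Now fix a block $A$ and root $\mathrm T[A]$ at $o$. Write $\wedge$ and $\hat\wedge$ for lowest common ancestors in $\mathrm T[A]$ and $\hat{\mathrm T}_A$. Put $R=20r\le0.2$.

**Lemma C.3.** *For all $u,v\in A$, the vertices $w=u\wedge v$ and $\hat w=u\,\hat\wedge\,v$ satisfy $d_{w\hat w}\le R$.*

*Proof.* By (5) and (9), distinct vertices with $d\le1.5r$ form a short pair, and every short pair has $d\le20r/9$.

*Step 1: if $(a,b)$ is an edge of $G_A$ and $z\in[a,b]$, then $D(z,\{a,b\})\le1$.*

If $(a,b)$ is short, then $m=\min\{d_{az},d_{zb}\}$ satisfies $2m-m^2\le d_{ab}$ and $m\le1/2$. Hence $m\le\frac23d_{ab}<1.5r$.

Otherwise $(a,b)$ is an edge of $\mathrm T^{\rm CL}$. Say $z$ lies on the side of $a$ in its cut. Then $\tilde\rho_{zb}\le\tilde\rho_{ab}$ and $\mu_{zb}\ge\mu_{ab}\ge0.49$. Lemma C.1 gives $0.49\,d_{az}\le2\omega(d_{az})$, so $d_{az}\le r$ by (5).

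*Step 2: walks pass near tree paths.* Consider a walk in $G_A$ from $a$ to $b$. The paths of $\mathrm T$ between its consecutive vertices cover $[a,b]$. By Step 1, the walk comes within $D$-distance $1$ of every vertex of $[a,b]$. Applying this to a shortest path from $o$ to $y$ gives

$$h(y)\ge h(z)+D(z,y)-2\qquad\text{whenever $z$ is an ancestor of $y$ in }\mathrm T[A]. \tag{11}$$

*Step 3: $h(\hat w)\ge h(w)-3$.* Since $G_A$ is connected, each edge $(a,b)$ of $\mathrm T[A]$ lies on $[a',b']$ for some edge $(a',b')$ of $G_A$. By Step 1, some walk from $a$ to $b$ has all its vertices within $D$-distance $1$ of $\{a,b\}$. Concatenating these walks gives a walk from $u$ to $v$ within distance $1$ of $[u,v]$. By (11), $h\ge h(w)-3$ along it.

Until the recursion of Algorithm 2 deletes a vertex of this walk, the walk lies in a single current set. The first vertex deleted is therefore a common ancestor of $u$ and $v$ in $\hat{\mathrm T}_A$. Its value of $h$ is at most $h(\hat w)$, which proves the claim.

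*Step 4.* Let $K$ be the set of descendants of $\hat w$ in $\hat{\mathrm T}_A$. It is connected in $G_A$, and $h\ge h(\hat w)$ on it. Let $a$ be the lowest common ancestor of all of $K$ in $\mathrm T[A]$. It lies on the path between two elements of $K$, so Step 2 gives $h(a)\ge h(\hat w)-1$.

The vertex $a$ is an ancestor of both $\hat w$ and $w$ in $\mathrm T[A]$. From (11) and Step 3, $D(a,\hat w)\le3$ and $D(a,w)\le6$. Thus $D(w,\hat w)\le9$. A path of this length uses only short pairs, so $d_{w\hat w}\le9\cdot20r/9=R$. ∎

## Appendix D. Analysis of the Fitted Model

**Lemma D.1.** *The system (6) is feasible. For every solution and all $u,v$ in a common island,*

$$|\hat\mu_{uv}-\mu_{uv}|\le5000\,\omega(d_{uv}+r).$$

*Proof.* We construct a feasible model on $\hat{\mathrm T}$, with correlations $\mu^*$.

*Inside a block.* Correlations within a block are positive by (F3). Put $\ell_{uv}=-\log\mu_{uv}$ and $H(v)=\ell_{ov}$, so that

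$$\ell_{uv}=H(u)+H(v)-2H(u\wedge v).$$

Lemma C.3 gives $|H(u\,\hat\wedge\,v)-H(u\wedge v)|\le-\log(1-R)\le2R$.

Let $H^*(v)$ be the maximum of $H$ over the ancestors of $v$ in $\hat{\mathrm T}_A$. Such an ancestor $z$ equals $z\,\hat\wedge\,v$, so $H(z)\le H(z\wedge v)+2R\le H(v)+2R$. Thus $H\le H^*\le H+2R$.

Give each edge of $\hat{\mathrm T}_A$ the increment of $H^*$ as its length, which is nonnegative. The path from $u$ to $v$ then has length $H^*(u)+H^*(v)-2H^*(u\,\hat\wedge\,v)$. This is within $8R$ of $\ell_{uv}$, and therefore

$$|\mu^*_{uv}-\mu_{uv}|\le8R=1600\,\omega(r)\le1600\epsilon. \tag{12}$$

*Across blocks.* Give each link the true correlation of its bridge. Suppose $[u,v]$ contains bridges $e_1,\dots,e_m$, with $m\ge1$. By Lemma C.2, the path in $\hat{\mathrm T}$ visits the same $m+1$ blocks. Both $\mu_{uv}$ and $\mu^*_{uv}$ equal $\prod_a\mu_{e_a}$ times one factor in $[0,1]$ for each block.

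Suppose the two paths enter a block at $x,x'$ and leave it at $y,y'$. By (12) and (F3), their factors differ by at most $1600\epsilon+d_{xx'}+d_{yy'}$. Each bridge $e$ contributes two of these displacements, and each satisfies $\mu_ed\le2\epsilon$ by (10). Hence

$$|\mu^*_{uv}-\mu_{uv}|\le1600\epsilon\,(m+1)\,0.51^m+4\epsilon\,m\,0.51^{m-1}\le1640\epsilon.$$

Here $d_{uv}\ge0.49$, so $\omega(d_{uv}+r)\ge0.49\epsilon$. Together with (12), this shows $|\mu^*_{uv}-\mu_{uv}|\le3400\,\omega(d_{uv}+r)$ throughout an island.

Finally, (5) and (9) give $|(1-\tilde\rho_{uv})-d_{uv}|\le(d_{uv}+r)/10$. By concavity,

$$0.9\,\omega(d_{uv}+r)\le\omega(1-\tilde\rho_{uv}+r)\le1.1\,\omega(d_{uv}+r).$$

Combined with (9), the left inequality proves feasibility and the right inequality proves the error bound. ∎

The next lemma passes from correlations to joint laws. Let $U\subseteq A$ be nonempty and closed under $\hat\wedge$. Let $\hat{\mathrm T}_U$ be the tree induced on $U$ as in (F2), with parent map ${\rm pa}$. Let $Q_U$ be the Ising model on $\hat{\mathrm T}_U$ with the true correlations $\mu_{u,{\rm pa}(u)}$ on its edges.

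**Lemma D.2.** *We have $d_{\rm TV}(P_U,Q_U)\le4|U|R$. If $d_{uv}>R$ for all distinct $u,v\in A$, then $P_U=Q_U$.*

*Proof.* Under the last hypothesis, Lemma C.3 gives $\hat\wedge=\wedge$, and (F2) applies.

In general, let $\bar U$ be the closure of $U$ under $\wedge$. In the model $P_{\bar U}$ on $\mathrm T_{\bar U}$, raise to $1$ the correlation of every edge with $d\le R$. Call the result $P'$, with correlations $\mu'$. Lemma A.1 gives $d_{\rm TV}(P_{\bar U},P')\le|U|R$.

*The marginal $P'_U$ is an Ising model on $\hat{\mathrm T}_U$.* Let $\phi$ be the map that contracts the altered edges. For $u,v\in U$, both $u\wedge v$ and $u\,\hat\wedge\,v$ lie in $\bar U$. By Lemma C.3, every edge between them is contracted. Contraction preserves lowest common ancestors, so

$$\phi(u\,\hat\wedge\,v)=\phi(u)\wedge\phi(v).$$

Each edge $(u,{\rm pa}(u))$ therefore maps to an upward path, possibly empty, from $\phi(u)$ to $\phi({\rm pa}(u))$. These paths are edge-disjoint:

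- If $u$ is a proper ancestor of $v$ in $\hat{\mathrm T}_U$, the path of $u$ lies above $\phi(u)$ and the path of $v$ lies below it.
- If $u,v$ are incomparable, their paths lie within the two edge-disjoint paths from $\phi(u)$ and $\phi(v)$ to $\phi(u)\wedge\phi(v)$.

So the products $X_uX_{{\rm pa}(u)}$ are independent under $P'$, and (F1) applies.

*Its edge correlations satisfy $0\le\mu'_{uv}-\mu_{uv}\le5R$, where $v={\rm pa}(u)$.* The left inequality is clear. For the right one, we first show that every $z\in\bar U\cap[u,v]$ has $d_{zu}\le R$ or $d_{zv}\le3R$.

Put $w=u\wedge v$. Lemma C.3 gives $d_{wv}\le R$, which settles $z\in[w,v]$. Any other $z$ is an ancestor of $u$ strictly below $w$. Since $z\in\bar U$, we can write $z=u\wedge y$ with $y\in U$, and then $v\wedge y=w$. The vertex $u\,\hat\wedge\,y$ belongs to $U$, so there are two cases.

- It equals $u$. Then $d_{zu}\le R$.
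- It is an ancestor of $v$ in $\hat{\mathrm T}_A$. Then it equals $v\,\hat\wedge\,y$, so it is within $R$ of both $z$ and $w$. Hence $d_{zv}\le3R$.

Now let $a$ be the last vertex of $\bar U\cap[u,v]$, starting from $u$, with $d_{ua}\le R$. If $a=v$, the claim is immediate. Otherwise the next vertex $b$ has $d_{bv}\le3R$. Thus $\mu_{uv}\ge\mu_{ab}-4R$, while $\mu'_{uv}\le\mu'_{ab}\le\mu_{ab}+R$. This proves the claim.

Lemma A.1 now gives $d_{\rm TV}(P'_U,Q_U)\le\frac52|U|R$. The triangle inequality completes the proof. ∎

## Appendix E. Predictive Learning: Proof of Theorem 3.1

We work on the event of Lemma B.1, which does not depend on $k$. Fix $k$ and put

$$t=t_{k,\beta},\qquad\gamma=12\sqrt{\frac{192\Lambda}{n\Psi(t)}}.$$

Since $\Lambda\le6\log(p/\delta)$, it suffices to prove $\mathcal L^{(k)}(P,\hat P)\le C\gamma\sqrt k$. This is trivial unless $\gamma\sqrt k\le10^{-3}$, which we now assume. In particular, $\gamma\le10^{-3}\sqrt t$.

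For $x\in[0,1]$, choose $\tau\in\mathcal D$ with $\max\{x,t\}\le\tau<2\max\{x,t\}$. Monotonicity of $\Psi$ gives $b_\tau\le\gamma/(12\sqrt\tau)\le1/2$. So $\tau$ is admissible, and

$$\omega(x)\le8b_\tau\tau\le\gamma\sqrt{\max\{x,t\}}. \tag{13}$$

Thus $\epsilon\le\gamma\le10^{-3}$, and Appendices C and D apply. We keep their normalization $\mu\ge0$.

By (13), $10\,\omega(t)\le t/100$. Hence $r\le t$ and $R=200\,\omega(r)\le200\gamma\sqrt t<t$. Lemma D.1 and subadditivity give, within each island,

$$|\hat\mu_{uv}-\mu_{uv}|\le10^4\gamma\sqrt{\max\{d_{uv},t\}}. \tag{14}$$

By the definition of $t$, at least one of the following holds:

- **Case I:** $t=1/k$.
- **Case II:** $d_{uv}\ge t$ for all $u\ne v$.

Fix a set $S$ with $|S|=k$.

**Step 1: separating the islands.** Let $P^0$ be obtained from $P$ by setting to zero the correlation of every edge between islands. Root $\mathrm T$ anywhere and take the closure $\bar S$. Both $P_{\bar S}$ and $P^0_{\bar S}$ are Ising models on $\mathrm T_{\bar S}$, which has fewer than $2k$ edges. Wherever their edge correlations differ, one is zero and the other is at most $7\epsilon$. Lemma A.1 gives

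$$d_{\rm TV}(P_S,P^0_S)\le C\gamma\sqrt k.$$

The models $P$ and $P^0$ agree on each island.

**Step 2: reducing to $O(k)$ vertices.** By Lemma C.2, contracting the blocks gives the same forest for $P^0$ and $\hat P$. Root its components. Mark the blocks that meet $S$, together with their lowest common ancestors within each component. Join each marked block to its nearest marked proper ancestor. This defines a forest $\mathcal F$ with fewer than $2k$ edges.

For an edge $f=(A,B)$ of $\mathcal F$, let $a_f\in A$ and $b_f\in B$ be the ends of the path connecting these blocks in $\mathrm T$. Define $a'_f,b'_f$ in the same way using $\hat{\mathrm T}$. Put $\mu_f=\mu_{a_fb_f}$ and $\hat\mu_f=\hat\mu_{a'_fb'_f}$.

The vertices $a_f,a'_f$ are the ends in $A$ of a bridge and its link. That bridge has correlation at least $\mu_f$. The same holds in $B$. By Lemma C.2,

$$\mu_f\le0.51,\qquad\mu_fd\le2\omega(d)\quad\text{for }d\in\{d_{a_fa'_f},\,d_{b_fb'_f}\}. \tag{15}$$

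Since $\mu_{a'_fb'_f}=\mu_{a'_fa_f}\,\mu_f\,\mu_{b_fb'_f}$, (14) and (15) imply

$$|\hat\mu_f-\mu_f|\le C\gamma. \tag{16}$$

Add all the vertices $a_f,b_f,a'_f,b'_f$ to $S$, and close the result under $\hat\wedge$ within each marked block. This gives nonempty sets $U_A$, whose union $U\supseteq S$ has at most $18k$ elements.

Because the marked blocks are closed under lowest common ancestors, the connecting paths are internally disjoint. Summing out the vertices outside $U$ therefore gives

$$P^0_U(\mathbf x)=\prod_AP_{U_A}(\mathbf x_{U_A})\prod_f(1+\mu_fx_{a_f}x_{b_f}),$$

$$\hat P_U(\mathbf x)=\prod_A\hat P_{U_A}(\mathbf x_{U_A})\prod_f(1+\hat\mu_fx_{a'_f}x_{b'_f}).$$

Let $\sigma_A$ be the spin of a fixed vertex of $U_A$, and put $\xi_v=\sigma_Ax_v$ for $v\in U_A$. Each block marginal is invariant under a global sign change. Hence $\xi$ has the same law under $P^0$ as under $\bigotimes_AP_{U_A}$, and likewise for $\hat P$. Given $\xi$, the signs $\sigma$ follow Ising models on $\mathcal F$ with correlations

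$$m_f=\mu_f\xi_{a_f}\xi_{b_f}\qquad\text{and}\qquad\hat m_f=\hat\mu_f\xi_{a'_f}\xi_{b'_f},$$

respectively. Consequently,

$$d_{\rm TV}(P^0_U,\hat P_U)\le d_{\rm TV}\Big(\bigotimes_AP_{U_A},\bigotimes_A\hat P_{U_A}\Big)+\mathbb E_{P^0}\,d_{\rm TV}\big(P^0_{\sigma|\xi},\hat P_{\sigma|\xi}\big). \tag{17}$$

**Step 3: the error within blocks.** Replace each $P_{U_A}$ by $Q_{U_A}$, using Lemma D.2. In Case I, this costs at most $72kR\le C\gamma\sqrt k$. In Case II it costs nothing, since $R<t$.

The laws $\bigotimes_A Q_{U_A}$ and $\bigotimes_A\hat P_{U_A}$ are Ising models on the same forest, which has fewer than $18k$ edges. In either case, (14) bounds the error on an edge by $10^4\gamma(\sqrt{d_{uv}}+k^{-1/2})$. By Lemma A.1, the first term of (17) is at most $C\gamma\sqrt k$.

**Step 4: the error between blocks.** By (16),

$$|\hat m_f-m_f|\le C\gamma+\mu_f|\xi_{a_f}-\xi_{a'_f}|+\mu_f|\xi_{b_f}-\xi_{b'_f}|.$$

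Let $V$ be one of the last two terms, and let $d$ be the corresponding distance in (15). Under $P^0$ the two spins differ with probability $d/2$. So $\mathbb EV=\mu_fd$ and $\mathbb EV^2=2\mu_f^2d$. By (13) and (15):

- If $d\ge t$, then $\mathbb EV^2\le8\omega(d)^2/d\le8\gamma^2$.
- If $0<d<t$, we are in Case I, and $\mathbb EV\le2\gamma/\sqrt k$.
- If $d=0$, then $V=0$ almost surely.

Apply Lemma A.1 conditionally on $\xi$, noting that $1-|m_f|\ge0.49$. Assign $C\gamma$ and the terms with $d\ge t$ to the sum of squares. Assign the other terms to the linear sum. By Jensen's inequality, the second term of (17) is at most

$$C\sqrt{k\gamma^2}+Ck\cdot\frac{\gamma}{\sqrt k}\le C\gamma\sqrt k.$$

Steps 1 to 4 give $d_{\rm TV}(P_S,\hat P_S)\le C\gamma\sqrt k$ for every $S$ of size $k$. ∎

## Appendix F. Theorem 3.2: Proof

Put

$$t=t_{k,\beta}\in[1/k,1/2],\qquad\vartheta=1-t,\qquad\nu=2\cdot10^4\eta\le0.2,\qquad m=\frac{\nu}{\sqrt{kt}}\le0.2.$$

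All models below are forests with edge correlations of absolute value at most $\vartheta\le\tanh\beta$. They therefore belong to $\mathcal P(\beta)$.

We use Fano's inequality in the following form (see Tsybakov, 2009). Take $N\ge4$ models at pairwise $\mathcal L^{(k)}$-distance greater than $2\eta$. Suppose the law of one observation under each model has KL divergence at most $K$ from a common reference law. A successful estimator identifies the model with probability at least $3/4$, so

$$nK\ge\tfrac34\log N-\log2\ge\tfrac14\log N. \tag{18}$$

**Lemma F.1.** *Let $k/800\le g'\le k$. Under each of two laws $Q,Q'$, let $V_1,\dots,V_{g'}$ be i.i.d. with values in $\{0,\pm1\}$, nonzero with probability $\bar t\in[t/2,t]$. Suppose their mean is $m\bar t$ under $Q$ and $-m\bar t$ under $Q'$. Then $d_{\rm TV}(Q,Q')>2\eta$.*

*Proof.* Let $\zeta=(kt)^{-1/2}\le1$ and

$$\varphi=\mathbb E_Qe^{\mathrm i\zeta V_1}=1-\bar t(1-\cos\zeta)+\mathrm i\,m\bar t\sin\zeta.$$

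The real part lies in $[1-1/(2k),1]$, and the imaginary part lies in $[0.42\nu/k,\ \nu/k]$. Hence $|\varphi|^{g'}\ge1/2$ and $\nu/(3k)\le\arg\varphi\le4\nu/(3k)$. It follows that

$$\mathbb E_Q\sin\Big(\zeta\sum_aV_a\Big)=|\varphi|^{g'}\sin(g'\arg\varphi)\ge\frac{g'\nu}{8k}\ge\frac\nu{6400}>2\eta.$$

Under $Q'$ this expectation has the opposite sign. Since $|\sin|\le1$, the claim follows. ∎

### F.1 An Arbitrary Channel

Let $s$ attain the minimum in (2) at $t$. Consider three vertices $i,j,l$, with an edge $(i,j)$ of correlation $s\vartheta$. In *state 0*, add the edge $(i,l)$ with correlation $m$. In *state 1*, add instead the edge $(j,l)$ with correlation $sm$.

Write $z=sy_j$. By (8), the observed densities in the two states are

$$1+\vartheta y_iz+my_l(y_i+\vartheta z)\qquad\text{and}\qquad1+\vartheta y_iz+my_l(\vartheta y_i+z).$$

Their difference is $mt\,y_l(y_i-z)$. Since $|y_i+\vartheta z|\le1+\vartheta y_iz$, the first density is at least $\frac12(1+\vartheta y_iz)$. The KL divergence of state 1 from state 0 is at most the $\chi^2$-divergence, and so is at most

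$$4m^2t^2\kappa F_s(t)=\frac{4\nu^2\Psi(t)}k. \tag{19}$$

The hidden variable $V=X_l(X_i-sX_j)/2$ is nonzero with probability $t/2$. Its mean is $mt/2$ in state 0 and $-mt/2$ in state 1.

Let $g=\lceil k/400\rceil$ and $M=\lfloor p/(3g)\rfloor\ge\max\{64,\,p/(6k)\}$. Form $g$ groups of $M$ independent triples, and leave the remaining vertices isolated. An index in $[M]^g$ selects one triple per group to be in state 1. All other triples are in state 0.

At most $2^gM^{g/2}$ indices agree with a given index in more than $g/2$ places. Greedy selection therefore gives $N\ge(M/4)^{g/2}\ge4$ indices, any two of which differ in at least $g/2$ places.

Take two selected indices, differing in $g'\ge g/2$ places. There are $g'$ triples in state 0 under the first and in state 1 under the second.

- If $k\ge3$, these triples have at most $3g\le k$ vertices. Lemma F.1 gives $\mathcal L^{(k)}>2\eta$.
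- If $k=2$, then $t=1/2$. The pair $(i,l)$ in one such triple has total variation $mt/2=\nu/4>2\eta$.

Use the model with all triples in state 0 as the reference. By (19), we may take $K=4g\nu^2\Psi(t)/k$. Then (18) gives

$$n\ge\frac{k\log(M/4)}{32\nu^2\Psi(t)}.$$

Finally, $ep/k\le6eM\le(M/4)^3$. This proves the first assertion of Theorem 3.2.

### F.2 The Full Logarithm for the BSC

For $k<100$, we already have $\log(ep/k)\ge C'\log p$. For $k\ge100$, it suffices to prove the bound with $\log k$, since $\log k+\log(ep/k)\ge\log p$.

Let $g=\lfloor(k-1)/2\rfloor\ge49$. Join a center $0$ to vertices $i_1,\dots,i_g$ by edges of correlation $\vartheta$. For a permutation $\pi$ of $[g]$, attach a vertex $l_a$ to $i_{\pi(a)}$ with correlation $m$, for each $a\in[g]$. All other vertices are isolated. In the reference model, attach each $l_a$ to the center with correlation $m\vartheta$ instead.

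*Divergence.* Revealing $X_0$ can only increase the divergence. Given $X_0$, the pairs $(Y_{i_{\pi(a)}},Y_{l_a})$ are independent under both models. By symmetry, take $X_0=1$. The density of one pair under the two models is

$$1+\vartheta y_1+m\vartheta y_2+my_1y_2\qquad\text{and}\qquad(1+\vartheta y_1)(1+m\vartheta y_2).$$

By (3), their $\chi^2$-divergence is

$$m^2(1-\vartheta^2)^2\,\frac{c_q^2}{1-\vartheta^2c_q^2}\cdot\frac{c_q^2}{1-m^2\vartheta^2c_q^2}\le6m^2t\,\Psi(t).$$

We may thus take $K=6g\nu^2\Psi(t)/k$.

*Packing.* At most $2^g\lfloor g/2\rfloor!$ permutations agree with a given one in more than $g/2$ places. Hence there are $N\ge(g/8)^{g/2}$ permutations that pairwise differ in at least $g/2$ places.

*Separation.* Take two such permutations $\pi,\pi'$, and consider the indices $a$ at which they differ. Each pair $\{\pi(a),\pi'(a)\}$ meets at most two others. We can therefore select $g'\ge g/6\ge k/800$ indices whose pairs are disjoint. For these indices, put

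$$V_a=\tfrac12X_{l_a}\big(X_{i_{\pi(a)}}-X_{i_{\pi'(a)}}\big).$$

In either model, the $V_a$ are functions of disjoint sets of edge products, so they are independent. Each is nonzero with probability $\bar t=(1-\vartheta^2)/2\in[t/2,t]$. Its mean is $m\bar t$ under $\pi$ and $-m\bar t$ under $\pi'$. At most $k$ vertices are involved, so Lemma F.1 gives $\mathcal L^{(k)}>2\eta$.

Now (18) yields

$$n\ge\frac{k\log(g/8)}{48\nu^2\Psi(t)}\ge C'\,\frac{k\log k}{\eta^2\Psi(t)}.$$

This completes the proof of Theorem 3.2. ∎
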